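\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\Rind}{R^{\mathrm{iid}}_{T,k}}
\newcommand{\Rrho}{R^{\rho}_{T,k}}
\newcommand{\Greedy}{\textnormal{\textsc{Greedy}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newfloat{protocol}{tbp}{lop}
\floatname{protocol}{Protocol}
\allowdisplaybreaks

\title{The Minimax Regret of Bandits With Best-Action Queries\\ for Every Budget and Every Correlation Level}
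\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic \emph{multi-armed bandits} with $n$ arms and $T$ rounds, in $k$ of which the learner may ask an oracle for the arm with the highest realized reward. For independent arms, \citet{bacchiocchi} bound the regret by $\widetilde{\mathcal O}(\min\{nT/k,\sqrt{n(T-k)}\})$, and show that this is optimal up to logarithmic factors when $k$ is at most a small fraction of $T$. We determine the minimax regret up to absolute constants for all $n\ge2$ and $1\le k<T$. It is
\[
\Theta\left(\min\left\{\sqrt{n(T-k)},\ \frac{nT}{k},\ \frac{T-k}{k^{1/n}}\right\}\right).
\]
Thus no logarithmic factor is needed, and large budgets give rise to a third regime, in which the regret can be polynomially smaller than the known rate. We then drop independence. If the pairwise correlations between arms are at most $\rho\in[0,1]$, the minimax regret is $\Theta(\min\{T-k,\sqrt{n(T-k)},nT/((1-\rho)k)\})$. The known impossibility result for correlated rewards is the case $n=2$, $\rho=1$, while every fixed $\rho<1$ preserves the $nT/k$ rate.
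\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In a stochastic \emph{multi-armed bandit} (MAB), a learner pulls one of $n$ arms in each of $T$ rounds and sees the reward of that arm alone. Its \emph{regret} is the reward it loses in comparison with the arm of highest mean. For $T\ge n$, the minimax regret is $\Theta(\sqrt{nT})$ \citep{auer,audibert}.

\emph{Best-action queries}, proposed by \citet{russo}, describe a learner with occasional access to a perfect but costly advisor. In $k$ rounds of its choice, the learner is told which arm is about to pay the most. A query earns at least as much as the best fixed arm, and the excess can offset the losses of the other rounds. Under full feedback, this brings the dependence of the regret on $T$ and $k$ down to $\min\{\sqrt T,T/k\}$.

The bandit-feedback case is due to \citet{bacchiocchi}. For independent arms, they prove the upper bound $\mathcal O(\min\{nT\log T/k,\sqrt{nT\log T}\})$, and their proof allows $T-k$ in place of $T$ in the second term. They complement it with an $\Omega(\min\{nT/k,\sqrt{n(T-k)}\})$ lower bound for $k\le T/C$, where $C$ is a large constant. For two arbitrarily correlated arms, they show that $\Omega(\sqrt{T-k})$ regret is unavoidable. To our knowledge these are the best bounds available, and they leave three gaps. The bounds for independent arms differ by a factor of up to $\log T$, so they do not tell whether a linear budget gives bounded regret. The lower bound does not cover large budgets. Finally, nothing is known between independence and arbitrary correlation. This leads to the following question:
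\begin{center}
\emph{What is the exact order of the minimax regret, as a function of\\ the number of arms, the horizon, the budget, and the correlation?}
\end{center}

We answer it up to absolute constants. Write $m:=T-k$. We first treat arms whose pairwise correlations are at most $\rho$, and show that the minimax regret is of order $\min\{m,\sqrt{nm},nT/((1-\rho)k)\}$. In other words, correlation discounts the budget in the $nT/k$ rate by the factor $1-\rho$.

Our main result concerns independent arms, for which the minimax regret is of order
\[
\min\big\{\sqrt{nm},\ nT/k,\ m\,k^{-1/n}\big\}.
\]
The upper bound has two parts. The first is a greedy rule that credits each arm with a fictitious reward of $T/k$. Its regret is at most $(n-1)(T/k+3)$. The analysis uses no confidence intervals: it relates the gain of a query to the lower tail of the optimal arm, and averages over how unlucky that arm turns out to be.

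The second part handles budgets so large that the target regret may be below one, in which case the learner cannot afford to try the arms. It must instead learn from the oracle's answers, which the algorithm of \citet{bacchiocchi} discards. We show that $k$ answers suffice to lose only $\mathcal O(k^{-1/n})$ per remaining round. For example, with two arms and $m=T^{1/4}$, the minimax regret is $\Theta(T^{-1/4})$, whereas $\min\{nT/k,\sqrt{nm}\}$ is of constant order. A single family of instances shows that all three terms are necessary. Table~\ref{tab:results} compares the results with earlier work.

\begin{table}[t]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
\textbf{Setting} & \textbf{\citet{bacchiocchi}} & \textbf{This paper} (all $n\ge2$, $1\le k<T$)\\
\midrule
Stoc.\ i.i.d. & $\mathcal O\big(\min\{\frac{nT\log T}{k},\sqrt{nm\log T}\}\big)$ & $\Theta\big(\min\{\sqrt{nm},\frac{nT}{k},\frac{m}{k^{1/n}}\}\big)$\\
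 & $\Omega\big(\min\{\frac{nT}{k},\sqrt{nm}\}\big)$ for $k\le T/C$ & \\
Correlation at most $\rho<1$ & $\widetilde{\mathcal O}(\sqrt{nm})$ & $\Theta\big(\min\{m,\sqrt{nm},\frac{nT}{(1-\rho)k}\}\big)$\\
Arbitrary correlation & $\widetilde{\mathcal O}(\sqrt{nm})$, and $\Omega(\sqrt m)$ for $n=2$ & $\Theta\big(\min\{m,\sqrt{nm}\}\big)$\\
\bottomrule
\end{tabular}
\caption{Minimax regret with $k$ best-action queries and $m=T-k$ other rounds.}
\label{tab:results}
\end{table}

\subsection{Related Works}

\paragraph{Queries and probes}
The closest work is that of \citet{bacchiocchi}. We take from it the model, the decomposition of the regret into a learning cost and a query gain, and the comparison between that gain and the variance, which we use for correlated arms. Our correlated lower bound reuses their idea of a uniformly random winner that makes the answers uninformative. Noise shared by all arms appears earlier in the lower bounds of \citet{gerchinovitz}.

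In the probing model of \citet{bhaskara}, the learner earns the best reward of a small set of its choice in every round. \citet{guan} determines the minimax regret there, obtaining $\Theta(\min\{T,n\})$ for two probes and independent arms. Both papers pay for exploration with the excess of a maximum over a single arm, and both shift empirical means by a multiple of the empirical variance, as we do in Appendix~\ref{app:corr-upper}. \citet{guan} also changes policy with probability proportional to an observed excess, which resembles the coin tosses of our Algorithm~\ref{alg:anchor}. These algorithms choose which arms to compare, and they make comparisons throughout the horizon. Our oracle always compares all arms and has a global budget.

\paragraph{Greedy rules with a fictitious reward}
Bonuses inversely proportional to the number of pulls are not new. \citet{cowan} study their almost-sure asymptotics, and \citet{simchi} use them to obtain light-tailed regret with expectation $\mathcal O(\sqrt{nT\log T})$. Optimistic initial values are also a classical device \citep{sutton}, and \citet{bubeck} show that information on the optimal mean can remove the $\log T$ from the regret. What we add is a logarithm-free analysis of such rules in terms of the gain of a query.

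\paragraph{Learning from maxima}
Estimating independent distributions from their maximum and its label is the competing-risks problem, whose classical solution is the product-limit estimator of \citet{kaplan}. In the language of first-price auctions, \citet{cherapanamjeri} show that estimation on the whole support needs a number of samples exponential in the number of bidders. The same phenomenon is behind our $k^{-1/n}$ term, and the scores in Algorithm~\ref{alg:anchor} are a variant of the product-limit estimator. We make no assumption on the supports, so the answers need not determine the means of the arms.

\section{The Model and Its Minimax Regret}\label{sec:model}

Fix integers $n\ge2$ and $1\le k<T$, and let $m:=T-k$.\footnote{For $k=T$ the minimax regret is zero. We write $[n]:=\{1,\dots,n\}$, $z_+:=\max\{z,0\}$ and $z_-:=(-z)_+$.} An instance is a distribution $D$ on $[0,1]^n$, unknown to the learner. Play follows Protocol~\ref{prot}. As in the i.i.d.\ lower bound of \citet{bacchiocchi}, the oracle resolves ties by a fixed priority order; Remark~\ref{rem:ties} discusses this convention.

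\begin{protocol}[!htp]
\caption{Bandit feedback with $k$ best-action queries}\label{prot}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State A hidden vector $X_t\sim D$ is drawn, independently of the past
\If{fewer than $k$ queries have been used and the learner chooses to query}
\State It earns $M_t:=\max_iX_{t,i}$ and sees the \emph{answer} $(W_t,M_t)$, where $W_t:=\min\{i: X_{t,i}=M_t\}$
\Else
\State It \emph{pulls} an arm $I_t\in[n]$, and earns and sees $X_{t,I_t}$
\EndIf
\EndFor
\end{algorithmic}
\end{protocol}

Let $X=(X_1,\dots,X_n)\sim D$ be a generic reward vector, with answer $(W,M)$. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$. We fix an arm $i^\star$ of largest mean $\mu^\star$, abbreviate it to $\star$ in subscripts, and put $\Delta_i:=\mu^\star-\mu_i$. The \emph{gain} of a query is
\[
G:=\E[M]-\mu^\star,\qquad\text{which satisfies}\qquad G\ge \E(X_j-X_\star)_+\quad\text{for all } j.
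\]
The regret $R_{T,k}(\mathfrak A,D)$ of a randomized algorithm $\mathfrak A$ is $T\mu^\star$ minus its expected total reward. Let $N_j$ count the pulls of arm $j$ in the first $m$ rounds without a query, and let $\cost:=\sum_j\Delta_j\E[N_j]$. A pull of arm $j$ adds $\Delta_j$ to the regret and a query subtracts $G$. Hence
\begin{equation}\label{eq:decomp}
R_{T,k}(\mathfrak A,D)\ge \cost-kG,\qquad\text{with equality if all $k$ queries are used.}
\end{equation}
In particular, using all queries guarantees regret at most $m$.

We study the minimax regret $\inf_{\mathfrak A}\sup_DR_{T,k}(\mathfrak A,D)$ over two kinds of classes. In the \emph{i.i.d.}\ setting, $D$ ranges over product distributions, and the value is denoted by $\Rind$. In the \emph{$\rho$-correlated} setting, for a given $\rho\in[0,1]$, it ranges over distributions with $\Cov(X_i,X_j)\le\rho\,\sigma_i\sigma_j$ for all $i\ne j$, and the value is denoted by $\Rrho$. For $\rho=1$ this is no restriction.

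Each round yields one observation from a fresh vector. Therefore, even for correlated arms, we may generate the interaction from $n+1$ \emph{independent} i.i.d.\ streams, as in the reward-stack model of \citet{lattimore}. The $s$-th query returns the $s$-th element of a stream of answers, and the $s$-th pull of arm $i$ returns the $s$-th element of a stream of copies of $X_i$. We write $S_i(s)$ for the sum of the first $s$ elements of the stream of arm $i$.

\section{How Correlation Weakens Best-Action Queries: The Stochastic Correlated Setting}\label{sec:corr}

We begin with the $\rho$-correlated setting. A hard instance needs noisy rewards, so that pulls are uninformative, together with a small gain. Noise that is private to an arm raises the gain, because the oracle can step around it. Noise shared by all arms does not, but it creates correlation. Our construction mixes the two.

Let $J$ be uniform on $[n]$, let $B_0\sim\operatorname{Be}(1-q)$, and let $B_i\sim\operatorname{Be}(1-p_i)$ for $i\in[n]$, all independent. For a small $\eta>0$, set
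\begin{equation}\label{eq:corr-instance}
X_i:=B_0V_i,\qquad V_i:=\begin{cases}1&\text{if }J=i,\\ (1-\eta)B_i&\text{if }J\neq i.\end{cases}
\end{equation}
In instance $\nu_j$ we take $p_j=p-\delta$ and $p_i=p$ for $i\ne j$. The law of the answers does not depend on $j$. The gain is about $p-\delta$, which lets us raise $p$ to the order of $\delta T/k$. The correlation constraint then lets us raise the total noise $p+q$ to the order of $p/(1-\rho)$. Pulls cannot locate $j$ as long as $m\delta^2\lesssim n(p+q)$, that is, as long as $m\delta\lesssim nT/((1-\rho)k)$.

The matching algorithm uses the answers to estimate $\mu^\star$. It then plays greedily, after giving each arm a fictitious history centered on that estimate. Together, the two arguments give the following theorem, proved in Appendix~\ref{app:corr}.

\begin{theorem}\label{thm:corr}
There is an absolute constant $c_0>0$ such that, for all $n\ge2$, $1\le k<T$ and $\rho\in[0,1]$,
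\[
c_0\,\Phi_\rho\le\Rrho\le896\,\Phi_\rho,\qquad\text{where}\quad\Phi_\rho:=\min\left\{m,\ \sqrt{nm},\ \frac{nT}{(1-\rho)k}\right\}
\]
and the last term is infinite for $\rho=1$.
\end{theorem}

For $n\le m$ and $k\le T/2$, queries therefore improve on the $\sqrt{nT}$ rate precisely when $(1-\rho)k$ is of larger order than $\sqrt{nT}$.

\section{The Minimax Regret in the Stochastic i.i.d.\ Setting}\label{sec:iid}

We now show that $\Rind=\Theta(\Phi)$, where
\[
\Phi:=\min\left\{\sqrt{nm},\ \frac{nT}{k},\ \frac{m}{k^{1/n}}\right\}.
\]
The argument is divided as follows.
\begin{itemize}
\item Section~\ref{sec:tail} connects the gain to the lower tail of the optimal arm.
\item Section~\ref{sec:greedy} uses this connection to obtain the first two terms of $\Phi$.
\item Section~\ref{sec:answers} gives the algorithm for very large budgets.
\item Section~\ref{sec:final} assembles the upper bound, and Section~\ref{sec:lower} matches it.
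\end{itemize}

\subsection{The Gain of a Query and the Lower Tail of the Optimal Arm}\label{sec:tail}

A learner goes wrong when the optimal arm looks worse than another arm. The relevant quantity is therefore
\[
g:=\max_{j\ne i^\star}\E(\mu_j-X_\star)_+\le1.
\]
If $X_\star$ is independent of $X_j$, Jensen's inequality gives $\E(\mu_j-X_\star)_+\le\E(X_j-X_\star)_+$. Hence
\begin{equation}\label{eq:gG}
g\le G\qquad\text{in the i.i.d.\ setting.}
\end{equation}
This is the only use of independence before Section~\ref{sec:answers}. In particular, Lemmas~\ref{lem:phi}--\ref{lem:level} hold for every instance.

We describe the lower tail of $X_\star$ by the function
\[
\phi(\lambda):=-\frac1\lambda\ln\E\big[e^{-\lambda X_\star}\big]\quad(\lambda>0),\qquad\phi(0):=\mu^\star .
\]
It is continuous, and $\phi\le\mu^\star$ by Jensen's inequality. One may read $\phi(\lambda)$ as the apparent value of the optimal arm under an amount $\lambda$ of bad luck. When $g$ is small, this value retains a good part of every gap.

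\begin{lemma}\label{lem:phi}
Let $h(\lambda):=\lambda/(1-e^{-\lambda})$ and $h(0):=1$, so that $0<h(\lambda)\le1+\lambda$. For all $j\ne i^\star$ and $\lambda\ge0$,
\[
\Delta_j\le h(\lambda)\big(\phi(\lambda)-\mu_j\big)+(e^\lambda-1)\,g .
\]
\end{lemma}
\begin{proof}
The case $\lambda=0$ is an identity, so let $\lambda>0$. Put $Z:=X_\star-\mu_j\in[-1,1]$. Convexity on $[0,1]$ and on $[-1,0]$ gives $e^{-\lambda Z}\le1-(1-e^{-\lambda})Z_++(e^\lambda-1)Z_-$. Since $-\ln y\ge1-y$ and $\E Z_+=\Delta_j+\E Z_-$,
\[
\lambda\big(\phi(\lambda)-\mu_j\big)\ge1-\E\big[e^{-\lambda Z}\big]\ge(1-e^{-\lambda})\big(\Delta_j-(e^\lambda-1)\E Z_-\big).
\]
Divide by $1-e^{-\lambda}$ and use $\E Z_-\le g$.
\end{proof}

Next we measure the bad luck of an actual run. For $\lambda\ge0$ and $A>1$, define
\[
\Gamma_\lambda:=\max_{0\le s\le m}\big(s\,\phi(\lambda)-S_\star(s)\big)\ge0,\qquad \Lambda_A:=\inf\{\lambda\ge0:\Gamma_\lambda\le A\}.
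\]
Both depend only on the stream of the optimal arm.

\begin{lemma}\label{lem:luck}
For $\lambda>0$ we have $\E[\Gamma_\lambda]\le1/\lambda$. For $A>1$, almost surely $\Lambda_A$ is finite and $\Gamma_{\Lambda_A}\le A$. Moreover,
\[
\E[\Lambda_A]\le\frac1A,\qquad\E\big[e^{\Lambda_A}-1\big]\le\frac1{A-1}.
\]
\end{lemma}
\begin{proof}
The process $\exp(\lambda(s\phi(\lambda)-S_\star(s)))$ is a martingale of mean one. Doob's maximal inequality gives $\Prob(\Gamma_\lambda>u)\le e^{-\lambda u}$, and integrating over $u$ proves the first claim. It also follows that $\Prob(\Lambda_A>\lambda)\le\Prob(\Gamma_\lambda>A)\le e^{-\lambda A}$. So $\Lambda_A$ is finite, and integrating this tail against $1$ and $e^\lambda$ gives the two moment bounds. The infimum is attained because $\Gamma_\lambda$ is continuous in $\lambda$.
\end{proof}

\subsection{A Greedy Regret Minimizer}\label{sec:greedy}

Algorithm~\ref{alg:greedy} behaves as if every arm had already collected a total reward $a$ in $b$ pulls. Here we only need $b=0$ and a constant $a$. The general form is used for correlated arms.

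\begin{algorithm}[!htp]
\caption{$\Greedy(a,b)$}\label{alg:greedy}
\begin{algorithmic}[1]
\Require A constant $b\ge0$ and a number $a>0$, which may be computed from the answers
\State Query in rounds $1,\dots,k$, and set $s_i\gets0$ for every arm $i$
\For{$t=k+1,\dots,T$}
\State Pull the first arm $i$ that maximizes the index $(a+S_i(s_i))/(b+s_i)$, where $a/0=+\infty$
\State $s_i\gets s_i+1$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal F$ be the $\sigma$-field generated by the answers and by the whole stream of the optimal arm. Call an $\mathcal F$-measurable variable $L\le1$ a \emph{level} if $a+S_\star(s)\ge L(b+s)$ for all $0\le s\le m$. The index of the optimal arm never drops below a level, so any other arm is abandoned once it has spent its fictitious reward.

\begin{lemma}\label{lem:level}
For every level $L$ and every $j\ne i^\star$, $\Greedy(a,b)$ satisfies $(L-\mu_j)\,\E[N_j\mid\mathcal F]\le a-bL+1$.
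\end{lemma}
\begin{proof}
Suppose $N_j\ge1$. Just before its last pull, arm $j$ had an index at least as large as that of $i^\star$, hence at least $L$. Thus
\[
a+S_j(N_j)\ge a+S_j(N_j-1)\ge L(b+N_j-1)\ge L(b+N_j)-1 .
\]
The inequality between the outer terms also holds for $N_j=0$, since $a\ge bL$. The event $\{N_j\ge s\}$ is determined by the other streams and the first $s-1$ elements of stream $j$. Summing over $s$ gives Wald's identity $\E[S_j(N_j)\mid\mathcal F]=\mu_j\E[N_j\mid\mathcal F]$. Take conditional expectations in the display and rearrange.
\end{proof}

\begin{theorem}\label{thm:greedy}
For every instance and every constant $a>1$, $\Greedy(a,0)$ satisfies
\[
\cost\le(n-1)(a+3)+\frac{m\,g}{a-1}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda:=\Lambda_a$. Since $\Gamma_\Lambda\le a$, the variable $\phi(\Lambda)$ is a level. Apply Lemma~\ref{lem:phi} at $\lambda=\Lambda$, multiply by $\E[N_j\mid\mathcal F]$, and sum over $j\ne i^\star$. By Lemma~\ref{lem:level} and $\sum_jN_j=m$,
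\[
\sum_{j\ne i^\star}\Delta_j\E[N_j\mid\mathcal F]\le(n-1)(1+\Lambda)(a+1)+(e^\Lambda-1)\,m\,g .
\]
Take expectations using Lemma~\ref{lem:luck}, and note that $(1+1/a)(a+1)\le a+3$.
\end{proof}

\begin{corollary}\label{cor:greedy}
In the i.i.d.\ setting, $\Greedy(T/k,0)$ has regret at most $(n-1)(T/k+3)\le4nT/k$. On every instance, $\Greedy(1+\sqrt{m/n},0)$ has regret at most $6\sqrt{nm}$.
\end{corollary}
\begin{proof}
For $a=T/k$ we have $m/(a-1)=k$, so the first claim follows from \eqref{eq:decomp} and \eqref{eq:gG}. For the second, $g\le1$ gives $\cost\le4n+2\sqrt{nm}$. This suffices if $n\le m$. Otherwise $\cost\le m\le\sqrt{nm}$.
\end{proof}

\subsection{Learning From the Oracle's Answers}\label{sec:answers}

The greedy rule starts by trying every arm, which is too expensive when $mk^{-1/n}$ is much smaller than $\min\{m,n\}$. To see what the answers offer instead, take a threshold $\theta$ with $\Prob(M<\theta)\approx1/k$. This probability equals $\prod_i\Prob(X_i<\theta)$, so some arm falls below $\theta$ with probability at most about $k^{-1/n}$. We look for the highest threshold at which such an arm exists, and call that arm the \emph{anchor}.

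The anchor is nearly optimal unless the optimal arm exceeds $\theta$ by a noticeable amount on average. In that case further answers expose a \emph{challenger}. We play the challenger until it disappoints, and then return to the anchor. Algorithm~\ref{alg:anchor} gives the details. In it, $\Pi_i(r)^{-1/n}$ serves as an estimate of the probability that arm $i$ falls below the $r$-th smallest answer.

\begin{algorithm}[!htp]
\caption{Anchor and Challenger}\label{alg:anchor}
\begin{algorithmic}[1]
\Require $k>4^n$ and $m\le\sqrt k/5$. Set $K:=\lceil k/2\rceil$, $\ell:=\lfloor\sqrt k/5\rfloor$ and $H:=K/(2n)$
\State Query in rounds $1,\dots,k$
\State For $t\le K$, form the \emph{key} $(M_t,-W_t,U_t)$ with a fresh $U_t\sim\operatorname{Unif}[0,1]$
\State Sort the keys lexicographically as $z_1<\dots<z_K$, and let $w_r$ be the arm named in $z_r$
\State Let $\Pi_i(r):=\prod_{s\ge r:\,w_s=i}(1+n/s)$, and let $\tau$ be the largest $r\in\{2,\dots,K\}$ with $\max_i\Pi_i(r)\ge H$
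\State Let the anchor be $\hat\imath:=w_\tau$, and let $\theta$ be the first coordinate of $z_\tau$
\State Mark each round $t\in\{K+1,\dots,K+\ell\}$ independently with probability $(M_t-\theta)_+$
\If{some round is marked}
\State Let the challenger $\hat\jmath$ be the arm $W_t$ of the first marked round
\State Pull $\hat\jmath$ while rounds remain; after each reward $y$, stop doing so with probability $(\theta-y)_+$
\EndIf
\State Pull $\hat\imath$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

The requirements imply $H>1$, $m\le\ell$, $\ell\ge\sqrt k/10$ and $K+\ell\le k$. Given $(\hat\imath,\theta)$, define for a fresh vector $X$
\[
\alpha:=\Prob(X_{\hat\imath}<\theta\mid\hat\imath,\theta),\qquad\beta:=\Prob(X_\star\le\theta\mid\hat\imath,\theta).
\]
We need $\alpha$ to be small, so that the anchor is safe. We also need $\beta$ not to be too small, so that a suboptimal arm can exceed $\theta$ only by producing gain. There may be just a few answers below $\theta$, so we control both quantities in expectation, using martingales in place of concentration bounds. The proof is in Appendix~\ref{app:anchor}.

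\begin{lemma}\label{lem:anchor}
The index $\tau$ always exists. In the i.i.d.\ setting, $\E[\alpha]\le4k^{-1/n}$ and $\E[1/\beta]\le2\sqrt k$.
\end{lemma}

\begin{theorem}\label{thm:anchor}
If $k>4^n$ and $m\le\sqrt k/5$, then Algorithm~\ref{alg:anchor} has regret at most $18\,m\,k^{-1/n}$ in the i.i.d.\ setting.
\end{theorem}
\begin{proof}
Condition on the first $K$ keys, which fixes $\hat\imath,\theta,\alpha,\beta$. Put
\[
u:=\E(M-\theta)_+,\qquad w:=\E\big[(M-\theta)_+\ind\{W\ne i^\star\}\big],\qquad d_i:=\E(\theta-X_i)_+ .
\]
Since $\mu^\star\le\theta+u$ and $\mu_i\ge\theta-d_i$, every arm satisfies $\Delta_i\le u+d_i$. Also $d_{\hat\imath}\le\alpha$. The variable $Y:=\max_{j\ne i^\star}X_j$ is independent of $X_\star$, so
\begin{equation}\label{eq:w}
G=\E(Y-X_\star)_+\ge\beta\,\E(Y-\theta)_+\ge\beta w .
\end{equation}
Assume for now that $\alpha\le1/2$. We bound the conditional expectation of $\sum_j\Delta_jN_j$ in three cases.

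\emph{There is no challenger.} This has probability $(1-u)^\ell$ and costs at most $m(u+\alpha)$.

\emph{The challenger is not $i^\star$.} This has probability $\omega:=w\sum_{s=0}^{\ell-1}(1-u)^s$, so $\omega\le\ell w$ and $\omega u\le w$. Each pull of the challenger triggers the stop with probability $d_{\hat\jmath}$. Hence $d_{\hat\jmath}$ times the expected number of these pulls is the probability of stopping, which is at most one. The expected cost is therefore at most $m(u+\alpha)+1$.

\emph{The challenger is $i^\star$.} If also $\hat\imath=i^\star$, the cost is zero. Otherwise, independence gives $G\ge\E(X_{\hat\imath}-X_\star)_+\ge(1-\alpha)d_\star\ge d_\star/2$. The stop then occurs with probability at most $md_\star\le2mG$, so the expected cost is at most $2m^2G$.

We add the three cases, using $u(1-u)^\ell\le1/\ell$ and \eqref{eq:w}. The conditional cost is at most
\[
2m\alpha+\frac m\ell+\left(\frac{m+\ell}{\beta}+2m^2\right)G .
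\]
This bound also holds when $\alpha>1/2$, since the cost never exceeds $m$. By Lemma~\ref{lem:anchor} and $m\le\ell\le\sqrt k/5$,
\[
\cost\le8mk^{-1/n}+\frac{10m}{\sqrt k}+\left(\frac45+\frac2{25}\right)kG\le18mk^{-1/n}+kG .
\]
The claim follows from \eqref{eq:decomp}.
\end{proof}

\subsection{The Regret Bound for Every Budget}\label{sec:final}

Choosing among the algorithms above as a function of $(n,T,k)$ gives the upper half of our main result.

\begin{theorem}\label{thm:upper}
For all $n\ge2$ and $1\le k<T$,
\[
\Rind\le\min\left\{6\sqrt{nm},\ (n-1)\Big(\frac Tk+3\Big),\ \frac{44\,m}{k^{1/n}}\right\}\le44\,\Phi .
\]
\end{theorem}
\begin{proof}
The first two terms come from Corollary~\ref{cor:greedy}. For the third, let $y:=k^{1/n}$. If $y\le4$, then $\Rind\le m\le4m/y$. If $y>4$ and $m\le\sqrt k/5$, Theorem~\ref{thm:anchor} applies. If $y>4$ and $m>\sqrt k/5$, then
\[
\frac my\ge\frac{y^{n/2-1}}5\ge\frac{2^{n-2}}5\ge\frac n{10}\qquad\text{and}\qquad\frac{nm}k=\frac my\cdot\frac n{y^{n-1}}\le\frac my .
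\]
Hence $nT/k=n+nm/k\le11m/y$, and Corollary~\ref{cor:greedy} gives $\Rind\le44m/y$.
\end{proof}

\subsection{One Lower Bound for All Three Regimes}\label{sec:lower}

As in \citet{bacchiocchi}, we keep the gain small by placing the rewards near one. To cover large budgets as well, we use three reward values. An ordinary arm pays $0$, $1-\eta$ and $1$ with probabilities $p$, $p$ and $1-2p$. The optimal arm is obtained by moving mass $\delta$ from $0$ to $1-\eta$.

All arms pay $1$ equally often. An answer can therefore reflect the change only when the other $n-1$ arms all fail to pay $1$, which has probability $(2p)^{n-1}$. For large budgets we take $p\approx\delta$, and the change stays hidden as long as $k\delta^n$ is small. This produces the term $mk^{-1/n}$. Taking $p$ of order $\min\{1,\delta T/k\}$ produces the other two. The proof is in Appendix~\ref{app:iid-lower}.

\begin{theorem}\label{thm:lower}
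For all $n\ge2$ and $1\le k<T$, it holds that $\Rind\ge\Phi/240000$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish $\Rind=\Theta(\Phi)$. We have not optimized the constants.

\begin{remark}\label{rem:ties}
Algorithm~\ref{alg:greedy} never reads the labels $W_t$, so its guarantees hold however ties are resolved. The term $mk^{-1/n}$, in contrast, cannot be achieved against an oracle whose tie-breaking depends on the instance. To see this, let a hidden arm always pay $1$ and let the others be independent $\operatorname{Be}(1-\delta)$, with $\delta=\min\{1,n/m\}/54$. Then $G=0$. The hidden arm is the only maximizer with probability $\delta^{n-1}\le1/n$, so such an oracle can randomize to make $W$ uniform on $[n]$. Since $-\ln(1-\delta)\le2\delta$, Lemma~\ref{lem:testing} below gives regret $\Omega(\min\{m,n\})$ for every $k$.
\end{remark}

\newpage
\appendix

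\section{Proofs Deferred From Section~\ref{sec:corr}}\label{app:corr}

\subsection{A Testing Lemma}

Both lower bounds rest on the standard hidden-arm argument \citep{auer}, in the following form. It allows the algorithm to query adaptively and to leave part of its budget unused.

\begin{lemma}\label{lem:testing}
Let $P_0,P_1$ be reward laws such that the mean of $P_1$ exceeds that of $P_0$ by $\Delta>0$. For $j\in[n]$, let $\nu_j$ be an instance with gain at most $\bar G$ and answer law $\pi_j$, in which arm $j$ has law $P_1$ and every other arm has law $P_0$. Suppose that, for some law $\pi_0$,
\[
\frac{3m}{2n}\KL(P_1\|P_0)+k\,\KL(\pi_j\|\pi_0)\le\frac1{18}\qquad\text{for all }j\in[n].
\]
Then every algorithm has regret at least $m\Delta/24-k\bar G$ on some $\nu_j$.
\end{lemma}
\begin{proof}
Let $\Prob_0$ describe a run in which all reward streams have law $P_0$ and the answers have law $\pi_0$. Let $\Prob_j$ describe a run on $\nu_j$. Choose $j$ with $\E_0[N_j]\le m/n$. Put $s:=\lfloor3m/(2n)\rfloor$ and $E:=\{N_j\le s\}$. By Markov's inequality, $\Prob_0(E)\ge1/3$.

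To decide whether $E$ occurs, run the algorithm until it has made $m$ pulls or asks for pull number $s+1$ of arm $j$. This uses only its random seed, the streams of the other arms, $k$ answers, and $s$ elements of stream $j$. The divergence of these data under $\Prob_j$ from their law under $\Prob_0$ is $s\KL(P_1\|P_0)+k\KL(\pi_j\|\pi_0)\le1/18$. Pinsker's inequality gives $\Prob_j(E)\ge1/3-1/6=1/6$.

On $E$ we have $N_j\le3m/4$, so at least $m/4$ pulls have gap $\Delta$. Thus $\cost\ge m\Delta/24$ on $\nu_j$, and \eqref{eq:decomp} completes the proof.
\end{proof}

\subsection{The Lower Bound in Theorem~\ref{thm:corr}}

\begin{proof}
We use the instances \eqref{eq:corr-instance} with $0<\eta\le1/6$ and
\[
c:=10^{-5},\qquad\delta:=\frac{c\,\Phi_\rho}m,\qquad p:=\min\Big\{\frac14,\ \delta+\frac{m\delta}{192k}\Big\},\qquad q:=\min\Big\{\frac14,\ \frac{\rho^2p}{4(1-\rho^2)}\Big\},
\]
where $q=1/4$ if $\rho=1$. Since $\delta\le c$, we have $\delta\le p$.

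\paragraph{The correlation constraint.}
Let $v_i:=\E V_i$ and $e_i:=(1-\eta)(1-p_i)$. Given $J$, the $V_i$ are independent with means $e_i+(1-e_i)\ind\{J=i\}$. So $\Cov(V_i,V_l)=-(1-e_i)(1-e_l)/n^2\le0$ for $i\ne l$. It follows that
\[
\Cov(X_i,X_l)\le q(1-q)v_iv_l,\qquad\sigma_i^2=(1-q)\big(\Var V_i+qv_i^2\big).
\]
In $\nu_j$, one of the two arms, say $i$, differs from $j$. For this arm, $\Var V_i\ge(1-1/n)(1-\eta)^2p(1-p)\ge p/4$. Hence $\sigma_i^2\ge(1-q)(q+p/4)v_i^2$, while $\sigma_l^2\ge(1-q)qv_l^2$. By the choice of $q$,
\[
\Cov(X_i,X_l)\le\sqrt{\frac q{q+p/4}}\;\sigma_i\sigma_l\le\rho\,\sigma_i\sigma_l .
\]

\paragraph{Gap, gain and information.}
Put $\zeta:=(1-q)(1-1/n)$. The law $P_0$ of an ordinary arm has mass $q+\zeta p$ at $0$ and mass $\zeta(1-p)$ at $1-\eta$. The law $P_1$ of arm $j$ moves mass $\zeta\delta$ from the first point to the second. The gap is thus $\Delta=(1-\eta)\zeta\delta\ge\delta/4$, and the gain is $(1-q)(1-v_j)\le p-\delta+\eta$. Bounding the divergence by the $\chi^2$-divergence,
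\[
\KL(P_1\|P_0)\le\frac{\zeta^2\delta^2}{q+\zeta p}+\frac{\zeta\delta^2}{1-p}\le\frac{2\delta^2}{p+q}.
\]
If $p=1/4$ or $q=1/4$, then $p+q\ge1/4$. Otherwise $p+q\ge p/(4(1-\rho^2))\ge\delta T/(1536(1-\rho)k)$. Therefore
\[
\frac mn\KL(P_1\|P_0)\le\max\left\{\frac{8m\delta^2}n,\ \frac{3072(1-\rho)k\,m\delta}{nT}\right\}\le\max\{8c^2,3072c\}\le\frac1{27}.
\]
The answer is $(J,1)$ if $B_0=1$ and $(1,0)$ otherwise, so its law is the same in all instances. Take this law as $\pi_0$. Lemma~\ref{lem:testing} gives
\[
\Rrho\ge\frac{m\delta}{96}-k(p-\delta)-k\eta\ge\frac{c\,\Phi_\rho}{192}-k\eta .
\]
Letting $\eta\to0$ proves the bound with $c_0=c/192$.
\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:corr}}\label{app:corr-upper}

\begin{proof}
The bounds $m$ and $6\sqrt{nm}$ follow from \eqref{eq:decomp} and Corollary~\ref{cor:greedy}. It remains to obtain regret $896\kappa nT/k$ for $\rho<1$, where $\kappa:=1/(1-\rho)$. For $k=1$ this exceeds $m$, so assume $k\ge2$.

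\paragraph{The algorithm.}
Set
\[
\epsilon:=\frac k{64\kappa T},\qquad b:=\frac k{8n},\qquad x:=\frac1{\lfloor k/2\rfloor}\sum_{t=1}^{\lfloor k/2\rfloor}\left(\frac{M_{2t-1}+M_{2t}}2-\frac\epsilon2\,(M_{2t-1}-M_{2t})^2\right)\ge0,
\]
and run $\Greedy(bx+2/\epsilon,\,b)$.

\paragraph{Preliminary estimates.}
Write $\sigma:=\sigma_\star$, $v:=\Var M$ and $\Delta:=\min_{j\ne i^\star}\Delta_j$. For $j\ne i^\star$,
\[
(1-\rho)\sigma^2\le\sigma^2+\sigma_j^2-2\rho\sigma\sigma_j\le\Var(X_\star-X_j)\le\E|X_\star-X_j|=\Delta_j+2\E(X_j-X_\star)_+ .
\]
Also $v-\sigma^2=\Cov(M-X_\star,M+X_\star)$, where $M-X_\star\ge0$ has mean $G$ and $M+X_\star\in[0,2]$. Hence
\begin{equation}\label{eq:var}
\sigma^2\le\kappa(\Delta+2G),\qquad|v-\sigma^2|\le2G .
\end{equation}
For $|z|\le1$ and $\lambda\ge0$, the power series give $e^{\lambda z}\le1+\lambda z+z^2(e^\lambda-1-\lambda)$ and $e^\lambda-1-\lambda\le\lambda(e^\lambda-1)/2$. Taking $z=\mu^\star-X_\star$, we get
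\begin{equation}\label{eq:bennett}
\mu^\star-\phi(\lambda)\le\frac{\sigma^2}2(e^\lambda-1),\qquad\text{which is at most }\lambda\sigma^2\text{ for }\lambda\le1 .
\end{equation}
Each summand of $x$ has mean $\E M-\epsilon v$. Its second moment about $\E M$ is at most $v+\frac{\epsilon^2}2\E(M_1-M_2)^4\le2v$. Since $\lfloor k/2\rfloor\ge k/3$, we can write $x=\mu^\star+G-\epsilon v+\xi$ with $\E\xi=0$ and $\E\xi^2\le6v/k$. The inequality $(z-y)_+\le z^2/(4y)$ then gives
\begin{equation}\label{eq:xi}
\E(\pm\xi-y)_+\le\frac{3v}{2ky}\qquad\text{for all }y>0 .
\end{equation}

\paragraph{Splitting the cost.}
Let $L$ be the minimum of $\mu^\star$ and of the numbers $(bx+2/\epsilon+S_\star(s))/(b+s)$ for $0\le s\le m$. It is a level. Since $S_\star(s)\ge s\phi(\lambda)-\Gamma_\lambda$ and $\phi\le\mu^\star$, on every run
\begin{equation}\label{eq:L}
L\ge\min\Big\{\phi(\lambda),\ x+\frac{2/\epsilon-\Gamma_\lambda}b\Big\}\qquad\text{for all }\lambda\ge0 .
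\end{equation}
For $j\ne i^\star$ we have $L-\mu_j\ge\Delta_j/2-(\mu^\star-L-\Delta/2)_+$. Summing Lemma~\ref{lem:level} over $j$ and using $2/\epsilon+1\le3/\epsilon$,
\begin{equation}\label{eq:split}
\frac{\cost}2\le\frac{3n}\epsilon+\underbrace{nb\,\E(x-L)_+}_{=:E_1}+\underbrace{m\,\E(\mu^\star-L-\Delta/2)_+}_{=:E_2}.
\end{equation}

\paragraph{The term $E_1$.}
By \eqref{eq:L} at $\lambda=\epsilon/2$, we have $(x-L)_+\le(x-\phi(\epsilon/2))_++\Gamma_{\epsilon/2}/b$. By \eqref{eq:bennett} and \eqref{eq:var},
\[
x-\phi(\epsilon/2)\le\xi+G-\epsilon v+\epsilon\sigma^2/2\le\xi-\epsilon v/2+2G .
\]
Apply \eqref{eq:xi} with $y=\epsilon v/2$ (if $v=0$, then $\xi=0$) and Lemma~\ref{lem:luck}. As $nb=k/8$,
\[
E_1\le nb\left(\frac3{\epsilon k}+2G+\frac2{\epsilon b}\right)\le\frac{3n}\epsilon+\frac{kG}4 .
\]

\paragraph{The term $E_2$ when $\Delta\le2G$.}
Here \eqref{eq:var} gives $\sigma^2\le4\kappa G$ and $v\le6\kappa G$. Use \eqref{eq:L} at $\lambda=\Lambda:=\Lambda_{1/\epsilon}$, together with $\mu^\star-x\le\epsilon v-\xi$:
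\[
\mu^\star-L\le\big(\mu^\star-\phi(\Lambda)\big)+\epsilon v+\Big(-\xi-\frac1{\epsilon b}\Big)_+ .
\]
By \eqref{eq:bennett} and Lemma~\ref{lem:luck}, the first term has mean at most $\sigma^2\epsilon/(2(1-\epsilon))\le\epsilon\sigma^2$. By \eqref{eq:xi}, the last has mean at most $3v\epsilon b/(2k)\le\epsilon v$. Thus $E_2\le m\epsilon(\sigma^2+2v)\le16\kappa m\epsilon G\le kG/4$.

\paragraph{The term $E_2$ when $\Delta>2G$.}
Here $\sigma^2\le2\kappa\Delta$ and $v\le3\kappa\Delta$, so $\epsilon v\le\Delta/4$. For $\lambda=1/(4\kappa)$, \eqref{eq:bennett} gives $\mu^\star-\phi(\lambda)\le\Delta/2$. By \eqref{eq:L},
\[
(\mu^\star-L-\Delta/2)_+\le(-\xi-\Delta/4)_++\Gamma_\lambda/b .
\]
By \eqref{eq:xi} and Lemma~\ref{lem:luck}, $E_2\le m(18\kappa/k+32\kappa n/k)\le n/\epsilon$.

\medskip
In both cases, \eqref{eq:split} yields $\cost\le14n/\epsilon+kG$. By \eqref{eq:decomp}, the regret is at most $14n/\epsilon=896\kappa nT/k$.
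\end{proof}

\section{Proofs Deferred From Section~\ref{sec:iid}}

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

\begin{proof}
Each index $s$ contributes to the score of exactly one arm, so
\[
\prod_{i=1}^n\Pi_i(2)=\prod_{s=2}^K\Big(1+\frac ns\Big)=\frac1{n+1}\binom{K+n}n\ge2^{-n}\Big(\frac Kn\Big)^n=H^n .
\]
Hence $\tau$ exists. All scores at $\tau+1$ are below $H$; this includes the case $\tau=K$, since $H>1$. Only the score of $w_\tau$ changes at $\tau$, by a factor of at most $1+n/2\le n$. Therefore
\begin{equation}\label{eq:scores}
\Pi_{\hat\imath}(\tau)\ge H,\qquad\Pi_i(\tau)\le nH=K/2\quad\text{for all }i .
\end{equation}

\paragraph{Keys for all arms.}
For the analysis, give every arm $i$ in every round $t\le K$ the key $Z_{t,i}:=(X_{t,i},-i,U_{t,i})$, with independent uniform $U_{t,i}$. By the tie-breaking rule, the largest key of round $t$ is $(M_t,-W_t,U_{t,W_t})$. It has the same law as the key formed by the algorithm, so we identify the two. The keys $Z_{t,i}$ are independent and almost surely distinct.

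Let $F_i(z):=\Prob(Z_{1,i}\le z)$. We have $F_i((y,-i,u))=\Prob(X_i<y)+u\,\Prob(X_i=y)$. So $F_i(Z_{t,i})$ is the randomized probability integral transform of $X_{t,i}$, and it is uniform on $[0,1]$. In particular, $F_i(z_r)>0$ almost surely, because $z_r$ is at least the key of arm $i$ in its own round. Since $\theta$ is the first coordinate of $z_\tau$,
\begin{equation}\label{eq:ab}
\alpha\le F_{\hat\imath}(z_\tau),\qquad\beta\ge F_\star(z_\tau).
\end{equation}

\paragraph{Two martingales.}
Fix an arm $i$ and $\lambda\in\{n,-1\}$. Let $\mathcal M^{i,\lambda}_{K+1}:=1$ and
\[
\mathcal M^{i,\lambda}_r:=F_i(z_r)^\lambda\prod_{s\ge r:\,w_s=i}\Big(1+\frac\lambda s\Big),\qquad r=K,K-1,\dots,2 .
\]
We claim that this positive process is a martingale as $r$ decreases. Put $z_{K+1}:=+\infty$, and condition on $z_K,\dots,z_{r+1}$ and on the rounds in which they occurred. The keys of the other $r$ rounds are then independent, each having its original law conditioned to lie below $z_{r+1}$.

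Among these keys, let $Z'$ be the largest that belongs to arm $i$, and let $Z''$ be the largest that belongs to another arm. Set $v:=F_i(Z')/F_i(z_{r+1})$ and $y:=F_i(Z'')/F_i(z_{r+1})$. Then $v$ is the maximum of $r$ independent uniform variables, and it is independent of $y\in[0,1]$. We have $F_i(z_r)/F_i(z_{r+1})=\max\{v,y\}$, and almost surely $w_r=i$ exactly when $v>y$. Given $y$, the ratio $\mathcal M^{i,\lambda}_r/\mathcal M^{i,\lambda}_{r+1}$ therefore has mean
\[
y^{r+\lambda}+\Big(1+\frac\lambda r\Big)\int_y^1v^\lambda\,r\,v^{r-1}\,dv=1,
\]
where we used $r+\lambda\ge1$. This proves the claim. Since $\tau$ is a bounded stopping time for this order of exposure, $\E[\mathcal M_\tau^{i,\lambda}]=1$.

\paragraph{The bound on $\alpha$.}
By \eqref{eq:scores} and \eqref{eq:ab}, $H\alpha^n\le\sum_i\mathcal M_\tau^{i,n}$. Thus $\E[\alpha^n]\le n/H\le4n^2/k\le4^n/k$, and Jensen's inequality gives $\E[\alpha]\le4k^{-1/n}$.

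\paragraph{The bound on $1/\beta$.}
For $s\ge2$, write $(s/(s-1))^2=(1+2/s)\gamma_s$, where
\[
\gamma_s:=\frac{s^3}{(s-1)^2(s+2)}\ge1,\qquad\prod_{s=2}^K\gamma_s=\frac{6K^2}{(K+1)(K+2)}\le6 .
\]
Using $n\ge2$, \eqref{eq:scores} and \eqref{eq:ab}, we obtain
\[
\frac1\beta\le\mathcal M_\tau^{i^\star,-1}\prod_{s\ge\tau:\,w_s=i^\star}\frac s{s-1}\le\mathcal M_\tau^{i^\star,-1}\sqrt{6\,\Pi_\star(\tau)}\le\mathcal M_\tau^{i^\star,-1}\sqrt{3K}.
\]
Taking expectations gives $\E[1/\beta]\le\sqrt{3K}\le2\sqrt k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:iid-lower}

\begin{proof}
Fix $\eta\in(0,1)$ and set
\[
c:=\frac1{5000},\qquad\delta:=\frac{c\,\Phi}m,\qquad p:=\min\Big\{\frac14,\ \delta+\frac{m\delta}{48k}\Big\}.
\]
Then $\delta\le ck^{-1/n}$ and $\delta\le p$. On the points $(0,1-\eta,1)$, let $P_0$ have masses $(p,p,1-2p)$ and let $P_1$ have masses $(p-\delta,p+\delta,1-2p)$. Let $\nu_j$ be the product instance in which arm $j$ has law $P_1$ and the others have law $P_0$. Its gap is $\Delta=(1-\eta)\delta$, and its gain is at most $1-\mu^\star\le p-\delta+\eta$. We verify the hypothesis of Lemma~\ref{lem:testing}, taking for $\pi_0$ the answer law under $P_0^{\otimes n}$.

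\paragraph{Information from pulls.}
The $\chi^2$-divergence gives $\KL(P_1\|P_0)\le\chi:=2\delta^2/p$. Since $p\ge\min\{1/4,\delta T/(48k)\}$,
\[
\frac{m\chi}n\le\max\left\{\frac{8m\delta^2}n,\ \frac{96\,k\,m\delta}{nT}\right\}\le\max\{8c^2,96c\}=96c .
\]

\paragraph{Information from answers.}
Consider a richer observation. It shows all $X_i$ with $i\ne j$. If one of them equals $1$, it also shows $\ind\{X_j=1\}$, and otherwise it shows $X_j$. The answer is a function of this observation. The indicator has the same law under $P_0$ and $P_1$, so data processing and the chain rule give
\[
\KL(\pi_j\|\pi_0)\le(2p)^{n-1}\chi .
\]
If $k\le m$, then $(2p)^{n-1}\le2^{1-n}\le1/n$ yields $k\KL(\pi_j\|\pi_0)\le m\chi/n\le96c$. If $k>m$, then $p\le2\delta$ and $\chi\le2\delta$, so $k\KL(\pi_j\|\pi_0)\le k(4\delta)^n\le(4c)^n\le96c$.

\medskip
The sum in Lemma~\ref{lem:testing} is thus at most $144c+96c=240c<1/18$. Consequently,
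\[
\Rind\ge\frac{(1-\eta)m\delta}{24}-k(p-\delta)-k\eta\ge\frac{(1-\eta)m\delta}{24}-\frac{m\delta}{48}-k\eta .
\]
Letting $\eta\to0$ gives $\Rind\ge m\delta/48=\Phi/240000$.
\end{proof}

\end{document}
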